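# The Hierarchy of Strictly Locally Testable Restarting Automata with Auxiliary Symbols Has Exactly Two Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mráz, Otto, and Plátek showed how to learn strictly $k$-testable restarting automata from positive data when $k$ is known. We prove that, with auxiliary symbols, every input language of such an automaton is accepted by a strictly 2-testable one. The value 2 is optimal, and without auxiliary symbols no fixed $k$ suffices. The proof rests on a speed-up theorem: in an intermediate model, each of these automata can be simulated at a cost that is below the input length by a constant factor.

## 1 Introduction

Restarting automata model analysis by reduction: they shorten a word by local rewritings until a simple word remains. Mráz, Otto, and Plátek [11] introduced the strictly $k$-testable restarting automata ($k$-SLT-R-automata), which rewrite at most $k$ symbols at a time and test the rest of the word through its factors of length $k$. They showed that these automata accept all growing context-sensitive languages, and that for known $k$ their meta-instructions can be learnt from positive examples. In their constructions $k$ grows with the grammar or automaton being simulated, and to find an unknown $k$ they use negative examples. It is therefore natural to ask how much is lost by fixing $k$.

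For restarting automata with arbitrary regular constraints the corresponding question is settled. Without auxiliary symbols the window size gives an infinite hierarchy [9]. With auxiliary symbols, window size two suffices. This theorem of Schluter [12] is the closest earlier result, and Mráz and Otto [10] give related results for monotone and shrinking automata. These results bound the window, but not the length of the factors that the constraints inspect. For another learnable model, the single $k$-reversible restarting automata, Hoffmann [6] obtains an infinite hierarchy in $k$.

In this paper we prove that
$$\mathcal L(1\text{-SLT-R})\subset\mathcal L(2\text{-SLT-R})=\mathcal L(\text{SLT-R}).$$

The obstacle is a lack of time. Every rewriting consumes a symbol, and the given automaton may already use almost $n$ rewritings on an input of length $n$. This leaves no steps for the usual compression of the input into large symbols. We therefore first save a constant fraction of the steps. We divide a reduction into short rounds. If many steps belong to parts of the word that are rewritten often within one round, we combine those steps. Otherwise we group distant parts of the word and simulate several steps of a whole group at once.

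Section 3 shows that any constant-factor saving suffices, and Section 4 obtains the saving. The intermediate model resembles the ordered arrays of processes with global guards used in verification [2]. Guessing the histories of all components and comparing them afterwards goes back to Book and Greibach [4]. Lemma 3 borrows deferred checking from offline memory checkers [3], and amortized rebalancing from B-trees [8].

## 2 Definitions and notations

We write $\lambda$ for the empty word and $\subset$ for proper inclusion. The first two definitions follow [11].

**Definition 1.** *A language $E\subseteq\Gamma^*$ is* strictly $k$-testable *if there are $A,B,C\subseteq\Gamma^k$ such that*
$$E\cap\Gamma^k\Gamma^*=(A\Gamma^*\cap\Gamma^*B)-\Gamma^+(\Gamma^k-C)\Gamma^+.$$

Words shorter than $k$ are not restricted.

**Definition 2.** *A $k$-SLT-R-automaton $M=(\Sigma,\Gamma,I)$ has an input alphabet $\Sigma$, a working alphabet $\Gamma\supseteq\Sigma$, and a finite set $I$ of meta-instructions $(E_l,x\to y,E_r)$ and $(E,\mathsf{Accept})$. Here $k\ge|x|>|y|$, and $E_l,E_r,E$ are strictly $k$-testable. The first kind allows the reduction $u_1xu_2\vdash u_1yu_2$ for $u_1\in E_l$, $u_2\in E_r$. The second kind declares the words of $E$* simple. *The language $L(M)$ consists of all $w\in\Sigma^*$ that reduce to a simple word in zero or more steps.*

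The symbols of $\Gamma-\Sigma$ are *auxiliary*. We write $\mathcal L(k\text{-SLT-R})$ for the class of these languages and $\mathcal L(\text{SLT-R})$ for the union over all $k$.

We think of the current word as enclosed in markers $\triangleright$ and $\triangleleft$. The set of all $u$ such that $\triangleright u$ ends in a given symbol and avoids given factors of length 2 is strictly 2-testable. The same holds symmetrically for $u\triangleleft$. Thus a rewriting of a 2-SLT-R-automaton can depend on its two neighbours, and it can forbid factors of length 2 to its left and to its right. If a set of such factors is known to have exactly one occurrence, the rewriting can also *read* it, by guessing it and forbidding the others.

A *guard* is a pair $(F,G)$ of sets, where $F$ is forbidden to the left and $G$ to the right. We use two intermediate models with guards.

**Definition 3.** *Let every letter $a$ of an alphabet $\Theta$ have a guard $(F_a,G_a)$ with $F_a,G_a\subseteq\Theta$. A* row *is a sequence $U=(u_1,\dots,u_m)$ of nonempty words over $\Theta$. Its* weight *is $\sum_i(|u_i|+2)$. A nonempty word* shows *its first letter. A shown letter $a$ may be deleted if no word to the left shows a letter of $F_a$ and no word to the right shows a letter of $G_a$. The row is* solvable *if all its letters can be deleted in this way.*

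*A* test *is a nondeterministic finite automaton that reads $\#u_1\cdots\#u_m$ and, in each step, appends a word to each of the output tapes $0,\dots,2r$. The row* describes *$w$ if some accepting run writes $w$ on tape 0, and equal words on tapes $2i-1$ and $2i$ for $1\le i\le r$.*

**Definition 4.** *A* supervised system *has a finite-state* supervisor, *a finite set $Q$ of agent states, a regular set $R\subseteq Q^*$, a morphism $Q^*\to\Sigma^*$, and finitely many steps. A computation on $w$ starts with the supervisor in its initial state and with a sequence of* agents *whose states form a word of $R$ with image $w$.*

*A step $(p,a)\to(p',a')$ with guard $(F,G)$ changes the supervisor from $p$ to $p'$ and one agent from $a$ to $a'$. No agent to the left of this agent may be in a state of $F$, and none to its right in a state of $G$. Each step is declared* quick *or* slow, *and quick steps satisfy $p=p'$. A computation accepts if it ends in a final state of the supervisor.*

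By a slow step the supervisor can put one of finitely many *pebbles* on a nondeterministically chosen agent. A pebble is a state component carried by at most one agent. The supervisor can then read and change that agent, and guards can test positions relative to it. We need two extensions of the model.

- In a *ranked* system some slow steps are *ticks* and some are *stops*. Acceptance also requires that each agent performs the same number of ticks before each of its stops, counted from its previous stop. This number is its *rank*. By ticking two agents alternately, the supervisor can verify that their ranks are equal, or differ by one, in time linear in the ranks.
- In a system *with lists*, the state of an agent determines to which of finitely many lists it belongs. The lists are initially empty. Only slow steps change membership, in one list at a time. A slow step may also *assert* that two pebbled members of a list are adjacent, that is, that no member lies between them. A false assertion blocks the computation.

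## 3 From supervised systems to 2-SLT-R-automata

**Lemma 1.** *Fix $\Theta$, a test, and $0<\varepsilon<1$. Suppose that solvable rows describe only words of $L$, and that every sufficiently long $w\in L$ is described by a solvable row of weight at most $(1-\varepsilon)|w|$. Then $L\in\mathcal L(2\text{-SLT-R})$.*

**Proof:** Every rewriting will replace two symbols by one auxiliary symbol. The finitely many short words of $L$ are collected from left to right into a single symbol and accepted. This uses a separate auxiliary alphabet that blocks all other rewritings.

For padding, we let a row end with a word of dummy letters. These have empty guards, occur in no guard, and are skipped by the test. Let $b=\lceil4/\varepsilon\rceil$. The automaton works in three stages.

*Stage 1: guessing the row.* Two input letters may be replaced by a fresh *cell*, provided that the word contains only input letters and fresh cells. A cell stores

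- a nonempty piece of at most $b$ letters of the row, and whether this piece begins a word of the row;
- how many letters of the piece have been deleted;
- the input letters that the cell has absorbed;
- a *note* from a finite set specified below.

*Stage 2: solving the row.* A cell is *finished* if its whole piece has been deleted. An unfinished cell is *active* if it begins a word or its left neighbour is a finished cell. It then shows the next letter of its piece. An active cell may delete that letter by absorbing the input letter to its right. Whether a cell is active, and what it shows, is determined by a factor of length 2. So the guard of the deleted letter can be enforced.

Stage 3 starts only when the word consists of finished cells. In an accepting computation, each cell is therefore followed after Stage 1 by exactly as many input letters as its piece has letters. Hence the active cells are always the first unfinished cells of the words of the row, and Stage 2 solves the row.

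*Stage 3: applying the test.* Let $Z$ be the word of finished cells. The notes contain a run of the test. It remains to verify a regular condition on $Z$ and $r+1$ equations $f(Z)=g(Z)$ between morphisms. One of these compares tape 0 with the absorbed input.

The notes also mark a factorization $Z=XY$ into two nonempty parts. For each equation, the notes in $X$ and the notes in $Y$ each spell a copy of the common value. In both copies, every letter records whether it belongs to $f(X)$ or $f(Y)$, and whether to $g(X)$ or $g(Y)$. That the $X$-letters precede the $Y$-letters is a regular condition. The equation is now replaced by five comparisons:

- the two copies are compared with each other;
- $f(X)$ and $g(X)$ are compared with the indicated parts of the copy in $Y$;
- $f(Y)$ and $g(Y)$ are compared with the indicated parts of the copy in $X$.

This gives $J=5(r+1)$ equations of the form $\varphi(X)=\psi(Y)$. Pass $j$ verifies the $j$-th of them.

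Finished cells have level 0. A symbol of level $j$ consists of two symbols of level $j-1$ from the same part, a bit, and a register. Pass $j$ is enabled when all symbols have level $j-1$ or $j$. It merges symbols of level $j-1$ in pairs, from left to right in $X$ and from left to right in $Y$. The two parts advance in any order.

In each part, the boundary after the merged symbols is a unique factor of length 2. A rewriting can therefore read the last merged symbol of both parts. If there is none, it uses bit 0 and an empty register. A new symbol in $X$ copies the bit of $Y$, and a new symbol in $Y$ takes the opposite of the bit of $X$. Thus the two bits tell which register was written last.

That register holds the word by which one of the two images computed so far exceeds the other, and says which image is longer. The rewriting updates it, and is unavailable on a mismatch or an overflow. If the equation holds, advancing the part that lags behind keeps the register bounded.

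After pass $J$, a finite automaton consumes the word from left to right. It checks the regular conditions and that every pass ended with an empty register. Its final states are the simple words. Consequently only words of $L$ are accepted.

Conversely, let $w\in L$ have large length $n$, and take a row of weight at most $(1-\varepsilon)n$. Cut its words into as few pieces as possible. A piece of length $l$ uses $l+2$ input letters, so at most $(1-\varepsilon)n+2n/b\le(1-\varepsilon/2)n$ letters are used. Fill the rest with dummy pieces. Each of these may use any number of letters from 3 to $b+2$, so the number of cells can be made divisible by $2^{J+1}$. Take $|X|=|Y|$. All copies have length linear in $|X|$ and fit into notes of bounded size. Hence $w$ is accepted. □

**Lemma 2.** *For every ranked system there are an alphabet $\Theta$ and a test such that the solvable rows describe exactly the accepted words. An accepting computation with $x$ quick steps, $s$ slow steps, and $m$ agents yields a row of weight $x+5s+3m+4$.*

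**Proof:** The first word of the row is the history of the supervisor. It has the letters $[p][\mathrm{open}\,\tau][\mathrm{close}\,\tau]$ for each slow step $\tau$ taken from a state $p$. It ends with $[p][\mathrm{end}]$, where $p$ is final.

Each further word is the history of an agent. It has $[\tau]$ for a quick step and $[\mathrm{take}\,\tau][\mathrm{release}\,\tau]$ for a slow step. It ends with a letter $[a]$ for the last state of the agent. The letters $[\tau]$, $[\mathrm{take}\,\tau]$, and $[a]$ display the current state of the agent, so the guards of steps translate into guards of letters.

The deletions are restricted further as follows. To require a letter of the supervisor means to forbid all its other letters.

- $[\tau]$ requires $[p]$, where $p$ is the supervisor state of $\tau$.
- $[\mathrm{take}\,\tau]$ requires $[\mathrm{open}\,\tau]$, and $[\mathrm{release}\,\tau]$ requires $[\mathrm{close}\,\tau]$.
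- Neither a take letter nor a close letter may be deleted while a release letter is shown.
- $[a]$ requires $[\mathrm{end}]$, and $[\mathrm{end}]$ may be deleted only when all other words are empty.

The test checks that each history is consistent, that the initial states form a word of $R$ with image $w$, and that there are equally many open and take letters. For an agent with tick counts $r_1,\dots,r_j$, it writes $r_1,\dots,r_{j-1}$ on one tape and $r_2,\dots,r_j$ on another, in unary and with separators. Equality of these tapes is the condition on ranks.

The supervisor shows a letter until the very end. At most one take letter is deleted while a given open letter is shown, so by counting exactly one is deleted. Solutions of the row therefore correspond to accepting computations. □

**Lemma 3.** *There is an absolute integer constant $\kappa_0\ge1$ with the following property. Every system with $l$ lists is equivalent to a ranked system. An accepting computation with $s$ slow steps is simulated with the same number of quick steps, at most $\kappa_0(s+l)$ slow steps, and at most $\kappa_0(s+l)$ additional agents.*

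**Proof:** We treat each list $\Lambda_0$ separately. We add lists $\Lambda_1,\dots,\Lambda_\ell$ of new agents, which the original guards ignore. The members of $\Lambda_i$, $i\ge1$, have rank $i$. Each $\Lambda_i$, $i\ge 0$, also has two new permanent members, its *ends*, and the ends of $\Lambda_{i+1}$ enclose those of $\Lambda_i$. The supervisor installs the ends from the inside out, guessing $\ell\ge1$ and flagging the last pair. The list $\Lambda_\ell$ never gets other members. All levels mentioned below are verified by comparing ranks.

A *gap* is a pair of adjacent members of a list. Every member $a$ has counters $\mathrm{out}(a),\mathrm{in}(a)\le12$, initially zero. On levels $i\ge1$ it also stores $\mathrm{size}(a)\le8$. This is meant to be the number of members of $\Lambda_{i-1}$ in the gap to the right of $a$.

To *claim* a pair $a<b$ of members of $\Lambda_i$ means to increment $\mathrm{out}(a)$ and $\mathrm{in}(b)$. On level $\ell$ nothing is incremented. A claim is *true* if $(a,b)$ is a gap. Each original assertion is replaced by a claim.

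An *inspection* on level $i<\ell$ pebbles members $a_0<\dots<a_j$ of $\Lambda_{i+1}$, where $1\le j\le3$. It claims each pair $(a_\nu,a_{\nu+1})$ and pebbles $\mathrm{size}(a_\nu)$ members of $\Lambda_i$ between them. It is *correct* if the latter are all the members of $\Lambda_i$ between $a_0$ and $a_j$. It then does one of the following with consecutive pebbled members of $\Lambda_i$.

1. It *settles* a pair $a<b$: it checks $\mathrm{out}(a)=\mathrm{in}(b)$ and resets both counters.
2. It settles $a<b$ and inserts a member between them. If $i\ge1$, it pebbles $\mathrm{size}(a)$ members of $\Lambda_{i-1}$ between $a$ and $b$ in order to divide $\mathrm{size}(a)$.
3. For $a<c<b$, it settles both pairs and deletes $c$. If $i\ge1$, it adds $\mathrm{size}(c)$ to $\mathrm{size}(a)$.

In the last two cases it also updates the relevant $\mathrm{size}(a_\nu)$. Lists change only in this way. At the end all in- and out-counters must be zero.

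*Correctness.* We use downward induction on the level. Claims on level $\ell$ are true. Suppose that all claims on level $i+1$ are true, and that all inspections on that level, if there are any, are correct. By induction on time, the sizes stored on level $i+1$ are always right. Hence all inspections on level $i$ are correct.

Every gap of $\Lambda_i$ is thus settled before it disappears. During its lifetime, therefore, equally many claims start at its left member and end at its right member. Identify agents with their positions, and let $a^+$ be the successor of $a$ at the time of a claim $(a,b)$. Summing over all claims on level $i$ gives $\sum a^+=\sum b$. Since $a^+\le b$ in every claim, all these claims are true.

*Cost.* Suppose that the original computation has $s'$ operations on $\Lambda_0$. Put the ends outside all original agents, and take the least $\ell\ge1$ with $4^\ell>s'$. After each claim or inspection, do the following, level by level upwards.

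- Settle each gap whose counters have reached 12.
- Split a gap of size 8 into two gaps of size 4.
- Remove a gap of size 0 by deleting one of its members. Such a gap is neither first nor last, because the first and last gaps contain the ends of the level below.

Three consecutive members of a list then lie in at most three consecutive gaps of the next list, so the required inspections exist. The remaining gaps are settled at the end, from level 0 upwards.

The potential $\sum_a\max(0,\mathrm{size}(a)-4)$ shows that level $i+1$ has at most a quarter as many insertions as level $i$. So level $i$ has at most $s'/4^i$ insertions, and level $\ell$ has none. An insertion accounts for at most three inspections: its own, a deletion, and a final settlement. The number $N_i$ of inspections on level $i$ thus satisfies
$$N_0\le4s'+1,\qquad N_{i+1}\le\frac{3s'}{4^{i+1}}+\frac{3N_i}{12}+1.$$
Hence $N_i\le4s'/2^i+2$. An inspection on level $i$ takes $O(i+1)$ slow steps. The total, including the installation, is $O(s'+\ell^2)=O(s'+1)$, with absolute constants. □

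Let $\kappa=8\kappa_0$. The *cost* of a computation of a system with lists is
$$(\text{number of quick steps})+\kappa\cdot(\text{number of slow steps}+\text{number of agents}).$$
Lemmas 3 and 2 turn an accepting computation into a row whose weight exceeds the cost by at most a constant. So Lemma 1 gives the following.

**Theorem 1.** *Let $\varepsilon>0$. If a system with lists accepts only words of $L$, and accepts every sufficiently long $w\in L$ at cost at most $(1-\varepsilon)|w|$, then $L\in\mathcal L(2\text{-SLT-R})$.*

## 4 Speeding up an analysis by reduction

Fix a $k$-SLT-R-automaton $M$. We construct a system with lists that depends on an integer $W$, to be chosen last. In this section, constants in $O$-notation depend on $M$ but **not on $W$**. The input length $n$ is assumed to be large compared with $W$.

### Blocks and tracks

Let $e(u)$ be the sequence of factors of length $k+2$ of $\triangleright^{k+1}u\triangleleft^{k+1}$, viewed as a word over a new alphabet $\Delta$. A reduction $u_1xu_2\vdash u_1yu_2$ rewrites a factor $x'$ of $e(u_1xu_2)$ into $y'$. Here $|x'|=|x|+k+1$ and $|y'|=|y|+k+1$, so $0<|y'|<|x'|\le d:=2k+1$.

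The word $x'$ determines the last $k+1$ symbols of $\triangleright^{k+1}u_1$. If $|u_1|\le k$, it therefore decides whether $u_1\in E_l$. Otherwise it decides the suffix condition. The remaining conditions say that no letter $\triangleright zb$ with $z\notin A$, and no letter $azb$ with $z\notin C$, occurs to the left of $x'$, where $a,b\in\Gamma$ and $z\in\Gamma^k$. The right constraint is symmetric.

Thus reductions correspond to finitely many rules $x'\to y'$ with guards $(F,G)$, where $F,G\subseteq\Delta$. Similarly, each accepting meta-instruction forbids a set of letters in $e(u)$. For $|u|\le k$ this holds because one letter of $e(u)$ contains all of $u$ and both markers.

We divide $e(u)$ into nonempty *blocks*. A *block step* applies a rule inside one block. A *regrouping* replaces a block by two parts, or two neighbouring blocks by their concatenation. Its results count as new blocks.

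**Lemma 4.** *Every reduction sequence on an input of length $n$ can be carried out by at most $n$ block steps and $O(n/W)$ regroupings, with $O(n/W)$ blocks in total, each of length at most $3dW$.*

**Proof:** Call the place between two neighbouring letters a *seam*. A rule destroys the seams inside $x'$ and creates those inside $y'$. Altogether there are $O(n)$ seams.

Initially and after each rule, repeat the following while there are $W$ consecutive unreserved seams. Reserve them, and place a block boundary at one of them that survives longest. There are $O(n/W)$ boundaries in total.

The distance between two surviving seams never grows. So every reserved seam is at distance less than $W$ from an existing boundary. A block of length at least $3W$ would therefore contain $W$ consecutive unreserved seams, which is impossible once the reservations are complete. Just before a rule destroys boundaries, merge the at most $d$ blocks involved. □

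The *type* of a block is the set of its letters. A sequence of steps of one block has a *track*
$$\pi=T_0\gamma_1T_1\cdots\gamma_rT_r,$$
which lists the successive types $T_i$ and the guards $\gamma_i$. Its *length* is $r$. It is *active* if $r>0$ and *idle* otherwise. Tracks whose end types match can be concatenated, and we call the result their *product*. Let $F(\pi)$ and $G(\pi)$ be the unions of the left and of the right guard sets in $\pi$. The numbers of types and of guards do not depend on $W$.

A word of tracks is *feasible* if its steps can be interleaved so that each guard is satisfied by the current types of the other tracks. If the current blocks perform steps whose tracks form a feasible word, these steps can be ordered into a reduction sequence of $M$. Two facts are immediate.

- Deleting tracks preserves feasibility.
- A word is feasible if and only if its active tracks form a feasible word and each idle track is *harmless*. This means that its type is disjoint from $F(\pi)$ for all active $\pi$ to its right, and from $G(\pi)$ for all active $\pi$ to its left.

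### The system

Blocks are represented by agents, and all current blocks belong to one list. Agents not in use are ignored by the guards. Initially the blocks spell $e(w)$, which is a regular condition, and the supervisor enters all of them into the list. It then performs regroupings and *rounds*. Finally it checks that the blocks avoid the letters forbidden by some accepting meta-instruction.

A regrouping takes $O(1)$ slow steps. A split inserts the new blocks on both sides of the old one. A merge inserts the new block between the old ones. In both cases the supervisor asserts that the three blocks are consecutive and then removes the old ones.

Every block carries two labels, *last* and *next*. A label is a pair of a colour from $\{0,\dots,2W\}$ and a zone number. The two labels of a block always have **different colours**. Subject to this, the supervisor may choose them freely whenever it creates or updates a block.

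For a round, the supervisor guesses a colour $\chi$ and a *plan* from a finite set. The plan specifies active tracks $\mu_0,\dots,\mu_j$ and the tracks permitted in each of $j$ zones. Every track $\pi$ permitted in zone $z$ must satisfy
$$F(\pi)\subseteq F(\mu_z)\cup\dots\cup F(\mu_j),\qquad G(\pi)\subseteq G(\mu_0)\cup\dots\cup G(\mu_{z-1}).\tag{1}$$
The round proceeds as follows.

1. The supervisor pebbles blocks $b_0<\dots<b_j$, the *marks*. Zone $z$ lies between $b_{z-1}$ and $b_z$.
2. It *checks* all unmarked blocks whose next colour is not $\chi$. That is, it verifies that their types avoid $F(\mu_z)$ for each mark $b_z$ to their right, and $G(\mu_z)$ for each mark $b_z$ to their left.
3. An unmarked block in zone $z$ with next label $(\chi,z)$ may perform a permitted track by quick steps, as described below. On completion it sets its last label to $(\chi,z)$ and chooses a next label of another colour.
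4. The supervisor verifies that every track begun has been completed. It checks all unmarked blocks whose last colour is not $\chi$.
5. It applies to each $b_z$ a sequence of block steps with track $\mu_z$, and removes the pebbles.

Each mark takes four slow steps. Condition (1) can be achieved for any given word of active tracks by marking at most $2|\Delta|+2$ *extremal* tracks. These are the first and the last track and, for each letter, the rightmost track having it in $F(\pi)$ and the leftmost having it in $G(\pi)$.

At the start, the supervisor decides whether all rounds will be *scripted* or all will be *free*. Put $h=8\kappa$.

*Scripted rounds.* The plan is a feasible word of active tracks, called *roles*, of total length at most $W$. It includes a valid interleaving and a choice of marked roles, among them the first and the last. The unmarked roles in a zone are its permitted tracks.

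Item 3 is divided into phases, each started by one slow step. In phase $i$, zone $z$ may perform only the $i$-th of its own steps in the interleaving. If this is step $r$ of a role, any eligible block of the zone that has performed exactly the first $r-1$ steps of that role may perform it. A block remembers the role it has begun. The guard of the step is enforced only against the unmarked blocks that carry the label $(\chi,z)$.

*Free rounds.* Consider the finite alphabet of active tracks of length at most $h$. We use the following consequence of Higman's lemma [5], stated for example in [1]: a language closed under deleting letters is a finite union of products of factors of the forms $A^*$ and $\{a,\lambda\}$.

Apply this to the feasible words. In a given nonempty feasible word, mark the letters matched by factors $\{a,\lambda\}$, the first and last letter matched by each starred factor, and the extremal tracks. We obtain a factorization $\mu_0v_1\mu_1\cdots v_j\mu_j$ with $j\le c$, where $c$ depends only on $M$. If $A_z$ is the set of letters of $v_z$, then (1) holds, and
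$$\text{every word of }\ \mu_0A_1^*\mu_1\cdots A_j^*\mu_j\ \text{ is feasible.}\tag{2}$$

The plans of free rounds are all tuples $(\mu_0,A_1,\dots,A_j,\mu_j)$ over this alphabet with $j\le c$ that satisfy (1) and (2). In item 3, a block performs a whole track from $A_z$ in one quick step, whose guard tests only its zone.

*Shuttles.* With free rounds the supervisor may also use *shuttles*. A shuttle consists of two extra agents, its left and right end, which display a common type. It records a track of bounded length and belongs to one of finitely many *layers*. Both bounds will depend only on $M$. Each layer has a list of ends and a second list of ends and passengers.

- Between rounds, the supervisor may *launch* a shuttle. It inserts two ends and asserts that they are adjacent in the list of ends. It verifies that their predecessor, if any, is a right end. So the shuttles of one layer occupy disjoint intervals, and an adjacency assertion identifies the two ends of one shuttle.
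- Directly after the launch, blocks of the shuttle's type that lie between its ends may *board*, by one slow step each. A passenger takes no part in rounds, checks, regroupings, or other boardings.
- Before item 2 of a round, the supervisor may *move* an unflagged shuttle whose ends lie in the same zone $z$. It appends a track from $A_z$ to the record, updates the type, and flags both ends. Both checks are applied to the ends of all unflagged shuttles. All flags are removed after the round.
- Between rounds, the supervisor may *dissolve* a shuttle. By one slow step each, its passengers perform block steps with the recorded track, receive new labels, and leave. The supervisor asserts that the ends are adjacent in the second list and removes them.

No shuttle may remain at acceptance. Apart from the steps for passengers, each of these operations takes $O(1)$ slow steps.

**Lemma 5.** *The system accepts only words of $L(M)$.*

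**Proof:** Assign to a passenger, in each round, the track of its shuttle in that round. The steps it performs on leaving can be divided accordingly. It suffices to show that in every round the tracks of the blocks form a feasible word.

An idle block that is not a passenger keeps its labels. Their colours differ, so it is checked at least once. An idle passenger lies between two checked ends of its own type, so it satisfies the check as well. By (1), all idle blocks are harmless.

In a free round, the active tracks form a feasible word by (2). In a scripted round, order the steps by their places in the interleaving of the plan, breaking ties by time of execution. Consider two active blocks.

If both are unmarked and lie in the same zone $z$, both carry the label $(\chi,z)$ throughout item 3. Their steps were executed in the chosen order, and their guards were enforced against each other.

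Otherwise they have distinct roles, which stand in the same left-to-right order as the blocks. When one block makes a step, the other has made exactly those steps of its role that come earlier in the plan. So the guard is satisfied. □

### The cost

Fix an accepting reduction sequence for $w$, with $|w|=n$, in the form given by Lemma 4. Place each new block sufficiently close to the block or blocks it replaces. This puts all blocks that ever occur into one linear order, and we number them $1,\dots,m$, where $m=O(n/W)$.

Divide the block steps into $O(n/W)$ rounds, each having at most $W$ steps and containing no regrouping. A block is *heavy* in a round if it makes more than $h$ steps in it. Let $H$ be the total number of steps that blocks make in rounds in which they are heavy.

For this division, and for any refinement of it, we choose colours as follows. Join two rounds if they are consecutive active rounds of some block. The resulting graph has degree at most $2W$, so it has a proper colouring with our $2W+1$ colours. Each block can then be given the right next label in advance. Active unmarked blocks escape both checks, while idle blocks pass them.

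**Lemma 6.** *The system accepts $w$ at cost at most $n-H/2+O(n/\sqrt W)$.*

**Proof:** Use scripted rounds, with the actual tracks and their actual order as plans. Mark the heavy blocks, the extremal blocks, and every $\lceil\sqrt W\rceil$-th active block.

Every required guard is satisfied. Indeed, an unmarked block carrying the label $(\chi,z)$ is either idle, and hence harmless, or active in zone $z$, where the original order of steps is kept. An active block of another zone $z'$ carries $(\chi,z')$ and a label of a different colour.

There are at most $n-H$ quick steps. The heavy marks cost at most $4\kappa H/h=H/2$. Each round has $O(\sqrt W)$ other marks and at most $h\lceil\sqrt W\rceil$ phases. Regroupings and agents cost $O(n/W)$. □

**Lemma 7.** *There is an $\eta>0$, depending only on $M$, such that the system accepts $w$ at cost at most $(1-\eta)n+O(H+n/W)$.*

**Proof:** Make every step of a heavy block a round of its own. There are now $N\le2H+O(n/W)$ rounds, and all tracks in them have length at most $h$. Choose for each round a free plan that fits its active tracks.

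A *move* of a block is a round in which it is active and unmarked. There are $x\le n$ moves. Without shuttles the cost is $x+O(N+m)$. We shall replace a constant fraction of the moves by rides, using only $O(N)$ shuttles. Put
$$K=2\kappa+1,\qquad K'=(3K+3)^\sigma,$$
where $\sigma$ is the number of types.

*Views.* For a position $p\in\{1,\dots,m\}$ and a round $t$, define the *view* $v_p(t)=(A,\mathcal H)$, whether or not block $p$ exists in that round. If $p$ is a mark, the view is $(\emptyset,\emptyset)$. Otherwise $A=A_z$ if $p$ lies in zone $z$, and $A=\emptyset$ if $p$ lies in no zone. The set $\mathcal H$ then consists of the types that would pass the check at $p$. For fixed $t$, the view changes at most $2(c+1)$ times as $p$ increases.

A *window* is a nonempty interval of rounds. An *itinerary* on a window assigns a track to each round so that the product is defined. It is *admissible at $p$* if each track belongs to the corresponding $A$, or is idle with its type in the corresponding $\mathcal H$. The actual itinerary of block $p$ is admissible on every window in which the block exists and is never marked.

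For a nonempty set $\mathcal T$ of types, a window is *$\mathcal T$-blocking* at $p$ if each type in $\mathcal T$ is missing from $\mathcal H$ in some round of the window. We consider the following properties of a window at $p$.

- $\alpha_\pi$: it has an admissible itinerary with product $\pi$, where $\pi$ is an active track of length at most $hK'$.
- $\beta_{\mathcal T,j}$: it contains $j$ disjoint $\mathcal T$-blocking windows, where $1\le j\le K'$.

Each property is recognized by a nondeterministic finite automaton that reads the views in the window. For $\alpha_\pi$ it remembers a position in $\pi$. For $\beta_{\mathcal T,j}$ it remembers a number up to $j$ and a subset of $\mathcal T$. Let $q=O(1)$ bound the numbers of states.

For a fixed property and position, **each round lies in at most $q$ inclusion-minimal windows with that property**. To see this, take two such windows containing a round $t$. One of them both starts and ends earlier than the other. If their accepting runs had the same state just before $t$, the runs could be joined into an accepting run on the intersection of the windows. This contradicts minimality. It follows also that a minimal window meets at most $2q$ others.

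*Choice of shuttles.* A *kind* is a pair $(\Phi,\pi)$ of one of these properties and an active track of length at most $hK'$. There are $O(1)$ kinds. A window $I$ is *canonical* for this kind at $p$ if it is minimal with property $\Phi$ and has an admissible itinerary with product $\pi$. This depends only on the restriction of $v_p$ to $I$.

Take one shuttle for each kind, each window $I$, and each maximal interval $P$ of positions on which this restriction is constant and makes $I$ canonical. Its ends are placed directly before and after $P$. Between two consecutive positions, right ends precede left ends. The shuttle is launched just before $I$, follows a fixed admissible itinerary with product $\pi$, and is dissolved just after $I$. By admissibility, no position of $P$ is a mark during $I$. So both ends have the same view as $P$, and all moves and checks of the shuttle succeed.

For each kind, at most $N$ shuttles have $P$ beginning at 1. If $P$ begins at $p>1$, then $v_{p-1}(t)\ne v_p(t)$ for some $t\in I$. There are at most $2(c+1)N$ such pairs $(p,t)$, and each accounts for at most $q$ shuttles of the kind. Hence there are $O(N)$ shuttles. Without passengers they cost $O(N)$.

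Two shuttles of one kind *conflict* if both their windows and their intervals intersect. Consider the shuttles in the order of the first positions of their intervals. All earlier shuttles that conflict with a given one contain its first position, and they have distinct canonical windows there. So there are at most $2q$ of them, and $2q+1$ layers per kind suffice. Between two rounds we first dissolve, then regroup, and then launch.

*Choice of rides.* Cut the lifetime of each block at the rounds in which it is marked. Within each part, form groups of $K'$ consecutive moves, leaving fewer than $K'$ over. There are at least $x/K'-O(N+m)$ groups. We show that in each group one ride can replace at least $K$ moves.

Let the group consist of the rounds $t_1<\dots<t_{K'}$, and let $T_i$ be the type of the block after $t_i$. The word $T_1\cdots T_{K'}$ has a factor consisting of $3K+3$ nonempty pieces that all have the same set $\mathcal T$ of letters. To find it, divide the word into $3K+3$ equal pieces. If one of them lacks a letter of the whole word, continue inside that piece. This can happen at most $\sigma-1$ times.

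Divide the factor into three parts of $K+1$ pieces each. Let $I_1,I_2,I_3$ be the windows from the first to the last move of these parts. There are two cases.

(a) One of $I_1,I_3$ is not $\mathcal T$-blocking. Then some $T\in\mathcal T$ belongs to $\mathcal H$ throughout that window. In the corresponding part we have $T_i=T_{i'}=T$ for some $i'\ge i+K$. Let $\pi$ be the actual track of the block on the window $[t_i+1,t_{i'}]$. This window contains a minimal window $I$ with property $\alpha_\pi$. The block waits in type $T$, rides the shuttle of kind $(\alpha_\pi,\pi)$ during $I$, and waits again in type $T$. While waiting, it passes all checks.

(b) Both $I_1$ and $I_3$ are $\mathcal T$-blocking. Let $I_0$ be the smallest window containing them, and let $j$ be the largest number of disjoint $\mathcal T$-blocking windows in $I_0$. Each of these contains a move, because between two moves the block is idle with a type in $\mathcal T\cap\mathcal H$. So $j\le K'$.

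Take a minimal window $I\subseteq I_0$ with property $\beta_{\mathcal T,j}$. By the maximality of $j$, it meets both $I_1$ and $I_3$. Hence it contains $I_2$ and at least $K$ moves. If $\pi$ is the actual track of the block on $I$, then $I$ is canonical for the kind $(\beta_{\mathcal T,j},\pi)$. The block rides that shuttle.

In both cases the block performs its original block steps on leaving the shuttle, and it receives the next label it needs. All other moves stay in their rounds, and no plan changes. Each ride replaces at least $2\kappa+1$ quick steps by two slow steps, and so saves at least 1. The cost is at most $(1-1/K')x+O(N+m)$, and we take $\eta=1/K'$. □

**Theorem 2.** *For every SLT-R-automaton $M$ there are an $\varepsilon>0$ and a system with lists that accepts only words of $L(M)$, and accepts every sufficiently long $w\in L(M)$ at cost at most $(1-\varepsilon)|w|$.*

**Proof:** Let $C_0\ge1$ bound the constants hidden in Lemmas 6 and 7, and put $\delta=\eta/(2C_0)$. None of these numbers depends on $W$.

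If $H\ge\delta n$, Lemma 6 gives cost at most $(1-\delta/2+C_0/\sqrt W)n$. If $H<\delta n$, Lemma 7 gives cost at most $(1-\eta/2+C_0/W)n$. Choose $W$ with $C_0/\sqrt W\le\delta/4$. Then both bounds are at most $(1-\delta/4)n$. By Lemma 5, no word outside $L(M)$ is accepted. □

## 5 The hierarchy of SLT-R-languages

**Theorem 3.** $\mathcal L(1\text{-SLT-R})\subset\mathcal L(2\text{-SLT-R})=\mathcal L(\text{SLT-R})$. *Without auxiliary symbols, the inclusion between levels $k-1$ and $k$ is proper for every $k\ge2$.*

**Proof:** The equality follows from Theorems 1 and 2.

The meta-instructions $(a^*,a^k\to\lambda,a^*)$ and $(\{\lambda\},\mathsf{Accept})$ accept $(a^k)^*$ without auxiliary symbols. Suppose that a $(k-1)$-SLT-R-automaton without auxiliary symbols accepts this language. If $a^{3k}$ were simple, then so would be $a^{3k+1}$, which has the same prefix, suffix, and interior factors of length $k-1$. Hence $a^{3k}$ reduces in one step to an accepted word. That word is shorter by at least 1 and at most $k-1$, a contradiction.

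A 1-SLT-R-automaton can only delete, so it never writes an auxiliary symbol. The case $k=2$ therefore also shows that $(aa)^*\notin\mathcal L(1\text{-SLT-R})$. □

The second statement is the analogue of the lookahead hierarchies of [9]. Its witness also shows that the proof of Theorem 2 in [11] needs the parameter $k$, rather than $k-1$, for a finite automaton with $k$ states.

## 6 Conclusions

Auxiliary symbols make the parameter of strictly locally testable restarting automata irrelevant from $k=2$ on. We note two consequences and one limitation.

1. By [11, Theorem 1], the growing context-sensitive languages are properly contained in $\mathcal L(\text{SLT-R})$. They are therefore properly contained in $\mathcal L(2\text{-SLT-R})$.
2. The protocol of [11] can be run with the fixed value $k=2$ without losing any input language. The teacher must then present the meta-instructions of a strictly 2-testable automaton for the target.
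3. The construction preserves the input language, but not the individual reductions, and its working alphabet is very large.

The factor saved in Theorem 2 depends on the automaton, so we do not obtain a speed-up by an arbitrary factor of the kind needed to simulate shrinking automata [7]. The proof also relies on the fact that feasibility survives the deletion of tracks, which fails for general regular constraints. We leave open whether every restarting automaton with regular constraints is equivalent to a strictly 2-testable one.
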